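# A Short Proof of the Error Bound for Multi-Metric Sequential Halving

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Fiez, Liu, and Liu introduced `SHRVar`, a sequential halving algorithm that selects a treatment for an A/B test against a control on $M$ metrics. With $A$ treatments and budget $T$, they bound its error probability by $6M\log_2A\cdot\exp(-T/(2H_3\log_2A))$. This paper proves the bound by examining one randomly chosen comparison, which reduces the analysis to the tail of a single Gaussian variable. The proof uses no lemmas, keeps the same $H_3$, lowers the constant $6$ to $2$, and allows correlated metrics. Like the original proof, it takes $H_3$ from the appendix of their paper and treats sample counts as unrounded. We separately extend the bound to rounded counts, and show by example that a fully literal reading of the printed statement is false.

## 1 Introduction

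An online experiment with many candidate treatments can be run in two phases. An adaptive phase picks one candidate, and an ordinary A/B test then checks it against the control. Zhang et al. (2025) study this design when the candidate must pass on several metrics. Their algorithm `SHRVar` scores each treatment by its worst estimated $z$ value and repeatedly discards the lower half. Their main theorem says that the chance of a wrong selection decays exponentially in the budget, at a rate set by a complexity measure $H_3$.

**Challenges.** A score is a minimum over metrics, so it is biased and is not Gaussian. Scores of different treatments are also dependent, because they share the control samples. The original proof separates two scores by an auxiliary threshold, bounds the deviations on each side, and optimizes the threshold. A second lemma turns this pairwise estimate into a bound for one stage.

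**Contributions.**

- We prove the main theorem of Zhang et al. (2025) by estimating the probability of one event in two ways (Theorem 1). The factor $(\kappa+\kappa')^2$ in their effective gap, originally obtained by optimization, comes from the triangle inequality for standard deviations.
- The same proof gives a smaller constant and does not need independent metrics.
- Independently of that proof, we settle two points about the printed statement: the effect of rounding, and a square missing from one definition (Propositions 1 and 2).

## 2 Related Works

**Sequential Halving.** The halving scheme and its standard analysis are due to Karnin et al. (2013). They set aside the quarter of the active arms closest to the best arm, and apply Markov's inequality to the number of other arms that beat it. A similar count appears in the median elimination analysis of Even-Dar et al. (2006). We keep the device of the excluded quarter, which is built into $H_3$, and our random draw is a form of the same first-moment argument. Lalitha et al. (2023) extend the standard analysis to heterogeneous variances.

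**Dependent Estimates.** Baharav and Tse (2019) analyze sequential halving through differences of dependent estimates. They also observe that a triangle inequality for the difference gives the same exponent as splitting the gap at its midpoint. We use this idea with unequal variances and several metrics.

**Multiple Metrics with Validation.** The model, the algorithm, and $H_3$ all come from Zhang et al. (2025), whose proof is the only earlier one we know. They bound differences of $z$ estimates directly when analyzing their variant `SHRVar-c`, though not when proving the main theorem. We do not treat that variant.

## 3 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $[x]_+=\max\{x,0\}$. The standard normal distribution function is $\Phi$, and $\mathrm{sd}$ denotes standard deviation.

**Model.** There is a control arm $0$ and a set $[A]$ of treatments. As in the original theorem, $A=2^L$ for an integer $L\ge1$. A pull of arm $a$ returns a Gaussian vector whose coordinate $i\in[M]$ has unknown mean $\mu_{a,i}$ and known variance $\sigma_{a,i}^2>0$. Different pulls are independent. Zhang et al. also take the $M$ coordinates to be independent, which we assume only where stated.

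**Best Treatment.** Validation pulls a treatment $a$ and the control $T_{\rm v}/2$ times each. In both the Bayesian and the non-Bayesian test, metric $i$ passes when the difference of sample means exceeds a known threshold. Write that threshold as $-\xi_{a,i}(\sigma_{a,i}^2+\sigma_{0,i}^2)^{1/2}$. The passing probability is then $\Phi(z_{a,i}\sqrt{T_{\rm v}/2})$, where

$$
z_{a,i}=\frac{\mu_{a,i}-\mu_{0,i}}{\sqrt{\sigma_{a,i}^2+\sigma_{0,i}^2}}+\xi_{a,i}. \tag{1}
$$

The treatment that maximizes the worst passing probability is therefore $a^*=\arg\max_a\min_i z_{a,i}$. It is assumed to be unique.

## 4 The `SHRVar` Algorithm

The relative variances are

$$
\rho_{a,i}^2=\frac{\sigma_{a,i}^2}{\sigma_{a,i}^2+\sigma_{0,i}^2},\qquad \lambda_{a,i}^2=1-\rho_{a,i}^2 .
$$

Let $r_a=\max_i\rho_{a,i}^2$. For a set $\mathcal S$ of treatments, put

$$
\rho_{\mathcal S}=\Big(\sum_{a\in\mathcal S}r_a\Big)^{1/2},\qquad \lambda_{\mathcal S}=\max_{a\in\mathcal S,\ i\in[M]}\lambda_{a,i},\qquad w_{\mathcal S}=\rho_{\mathcal S}+\lambda_{\mathcal S}.
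$$

The sampling fractions, which sum to one, are

$$
p_{\mathcal S}(0)=\frac{\lambda_{\mathcal S}}{w_{\mathcal S}},\qquad p_{\mathcal S}(a)=\frac{r_a}{\rho_{\mathcal S}w_{\mathcal S}}\quad(a\in\mathcal S).
$$

**Algorithm 1** (`SHRVar`, Zhang et al., 2025). Start with $\mathcal A_1=[A]$. In each stage $s=1,\dots,L$:

1. Pull each arm $a\in\mathcal A_s\cup\{0\}$ a total of $N_s(a)=\lfloor p_{\mathcal A_s}(a)\,T/L\rfloor$ times.
2. Form $\hat z_s(a,i)$ by inserting the sample means of this stage into (1).
3. Let $\mathcal A_{s+1}$ be the half of $\mathcal A_s$ with the highest *scores* $\min_i\hat z_s(a,i)$.

The output $\hat a$ is the only member of $\mathcal A_{L+1}$.

## 5 Theoretical Results

We first recall the quantities in the bound, following Appendix E of Zhang et al. (2025). Let $\mathcal S$ be a set of at least two treatments that contains $a^*$. For $a\in\mathcal S$, define $\kappa_{\mathcal S,a,i}>0$ and the effective gap $D_{\mathcal S,a}$ by

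$$
\kappa_{\mathcal S,a,i}^2=\frac{\rho_{a,i}^2}{r_a}\,\frac{\rho_{\mathcal S}}{w_{\mathcal S}}+\frac{\lambda_{a,i}^2}{\lambda_{\mathcal S}^2}\,\frac{\lambda_{\mathcal S}}{w_{\mathcal S}}, \tag{2}
$$

$$
D_{\mathcal S,a}=\min_{i\in[M]}\max_{j\in[M]}\frac{[z_{a^*,i}-z_{a,j}]_+}{\kappa_{\mathcal S,a^*,i}+\kappa_{\mathcal S,a,j}}. \tag{3}
$$

The gap is zero for $a^*$ and positive for every other treatment. Let $\mathcal S'$ be what remains of $\mathcal S$ after deleting the $\max\{1,\lfloor|\mathcal S|/4\rfloor\}$ treatments with the smallest gaps. We use only two facts about this set: it omits $a^*$, and it omits at most $|\mathcal S|/4$ sub-optimal treatments. Finally,

$$
H_3=\max_{\mathcal S}\ \max_{a\in\mathcal S'}\ \frac{w_{\mathcal S}^2}{D_{\mathcal S,a}^2}. \tag{4}
$$

**Theorem 1.** *Let $B>0$. Run Algorithm 1 with any sample counts that are determined by the active set and satisfy $N_s(a)\ge B\,p_{\mathcal A_s}(a)$. Then $\mathbb P(\hat a\ne a^*)\le 2ML\,e^{-B/(2H_3)}$. In particular, when rounding is ignored we may take $B=T/L$, and*

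$$
\mathbb P(\hat a\neq a^*)\le 2M\log_2A\cdot\exp\Big(-\frac{T}{2H_3\log_2A}\Big). \tag{5}
$$

This is Theorem 1 of Zhang et al. (2025), whose proof also ignores rounding, with $2$ in place of $6$.

**Proof Roadmap.** The full proof is in Appendix A. We draw a stage, a metric, and an active treatment at random. If the algorithm has erred, then with probability at least $1/(4ML)$ the drawn treatment has a large gap and yet scores at least as high as the estimate of $a^*$ on the drawn metric. For any fixed draw, this forces one Gaussian variable to fall $\sqrt{B/H_3}$ standard deviations below its mean.

**Comparison to the Original Proof.** The auxiliary threshold, the separate tail bounds on its two sides, the product over metrics, and the max-min optimization are all gone. One random draw does the work of the union bound over metrics, Markov's inequality over treatments, and the union bound over stages. Small active sets need no separate case. We do not recover the finer pairwise estimate in Lemma 1 of Zhang et al., which they weaken to (3) before using it.

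**Beyond Gaussian Rewards.** Suppose each reward coordinate is only sub-Gaussian with parameter $\sigma_{a,i}$, and define $a^*$ through (1). By Hölder's inequality, sub-Gaussian parameters obey the triangle inequality under any dependence. The same proof, with the Chernoff bound in its last step, gives (5) with $4$ in place of $2$.

### 5.1 Discussions on the Statement

Theorem 1 does not depend on the two results below. They explain how it relates to the statement as originally printed.

**Rounding.** In the original model, the floors in Algorithm 1 cost nothing once every arm receives a few pulls.

**Proposition 1.** *Run Algorithm 1 with its floors.*

*(a) If all counts are always at least $1$, as is needed for the algorithm to be defined, then (5) holds with $T/2$ in place of $T$.*

*(b) If the metrics are independent and all counts are always at least $(1+\sqrt A)^{1/2}$, then (5) holds unchanged.*

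For $A=1024$, part (b) asks for six pulls per active arm in each stage.

**Literal Readings.** Section 6 of Zhang et al. (2025) prints (2) with $\kappa$ on the left, while their proof uses $\kappa^2$. Since $\kappa\le1$, the printed version would be a stronger claim. The next result shows that the square is necessary, as is some condition on rounding.

**Proposition 2.** *Even with independent metrics and the constant $6$, the bound (5) can fail in each of these cases:*

*(a) $H_3$ is computed with $\kappa$ equal to the right side of (2);*

*(b) $H_3$ is computed from (2)–(4), but the counts are rounded down and only required to be positive.*

The proofs are in Appendices B and C.

## 6 Conclusion

The $H_3$ bound for `SHRVar` follows from one random comparison and one Gaussian tail. The sampling rule enters only through the variances of the $z$ estimates. Neither the shared control nor correlation between metrics needs separate handling.

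## A Proof of Theorem 1

Run the algorithm. Then, with fresh randomness, draw a uniform stage $s\in[L]$, a uniform metric $i\in[M]$, and a uniform treatment $a$ from $\mathcal S=\mathcal A_s$. We bound from both sides the probability of

$$
\mathcal E=\Big\{a^*\in\mathcal S,\quad a\in\mathcal S',\quad \min_j\hat z_s(a,j)\ge\hat z_s(a^*,i)\Big\}.
$$

**Lower Bound.** Condition on a run with $\hat a\ne a^*$. With probability at least $1/(ML)$, stage $s$ is the one that eliminates $a^*$ and metric $i$ attains the score of $a^*$ in that stage. In that case $\mathcal E$ holds whenever $a$ survives the stage and lies in $\mathcal S'$. There are $|\mathcal S|/2$ survivors, all sub-optimal, and at most $|\mathcal S|/4$ of them lie outside $\mathcal S'$. So $a$ is a survivor in $\mathcal S'$ with probability at least $1/4$, and

$$
\mathbb P(\mathcal E)\ge\frac{\mathbb P(\hat a\ne a^*)}{4ML}.
$$

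**Upper Bound.** Condition instead on $(s,i,a,\mathcal S)$, with $a^*\in\mathcal S$ and $a\in\mathcal S'$. This involves only the earlier stages and the fresh randomness, so the samples of stage $s$ keep their distribution. For every $b\in\mathcal S$ and $j\in[M]$, the hypothesis on the counts and (2) give

$$
\mathrm{Var}\,\hat z_s(b,j)=\frac{\rho_{b,j}^2}{N_s(b)}+\frac{\lambda_{b,j}^2}{N_s(0)}\le\frac{w_{\mathcal S}}{B}\Big(\frac{\rho_{b,j}^2\,\rho_{\mathcal S}}{r_b}+\frac{\lambda_{b,j}^2}{\lambda_{\mathcal S}}\Big)=\frac{w_{\mathcal S}^2\,\kappa_{\mathcal S,b,j}^2}{B}. \tag{6}
$$

Now let $j$ attain the inner maximum in (3) for the drawn $a$ and $i$. This choice does not depend on the samples of stage $s$. Put

$$
X=\hat z_s(a^*,i)-\hat z_s(a,j),\qquad K=\kappa_{\mathcal S,a^*,i}+\kappa_{\mathcal S,a,j}.
$$

Then $X$ is Gaussian, and $\mathcal E$ implies $X\le0$. Since $D_{\mathcal S,a}>0$, (3) gives $\mathbb EX\ge KD_{\mathcal S,a}$. The triangle inequality $\mathrm{sd}(U-V)\le\mathrm{sd}(U)+\mathrm{sd}(V)$ and (6) give

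$$
\mathrm{sd}(X)\le Kw_{\mathcal S}/\sqrt B. \tag{7}
$$

Hence $\mathbb EX/\mathrm{sd}(X)\ge\sqrt B\,D_{\mathcal S,a}/w_{\mathcal S}\ge\sqrt{B/H_3}$ by (4). Averaging over the conditioning,

$$
\mathbb P(\mathcal E)\le\Phi\big(-\sqrt{B/H_3}\big)\le\tfrac12\,e^{-B/(2H_3)}.
$$

Comparing the two bounds proves the theorem. ∎

## B Proof of Proposition 1

**Part (a).** Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, Theorem 1 applies with $B=T/(2L)$.

**Part (b).** Appendix A uses the counts only to obtain (7), so it suffices to verify (7) with $B=T/L$. Let $k=(1+\sqrt A)^{-1/2}$.

Every $\kappa$ lies in $[k,1]$. For the upper bound, (2) is a convex combination of two numbers that are at most $1$. For the lower bound, $\rho_{\mathcal S}\ge\sqrt{r_a}\ge r_a$ and $\lambda_{\mathcal S}\le1$ give $w_{\mathcal S}\kappa_{\mathcal S,a,i}^2\ge\rho_{a,i}^2+\lambda_{a,i}^2=1$, while $w_{\mathcal S}\le1+\sqrt A$.

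Each count $N=\lfloor Bp\rfloor$ is at least $1/k$, so $Bp\le N+1\le(1+k)N$. Thus (6) holds with an extra factor $1+k$. The two estimates in $X$ share only the control samples, so their covariance is zero if $i\ne j$ and positive if $i=j$. With $x=\kappa_{\mathcal S,a^*,i}$ and $y=\kappa_{\mathcal S,a,j}$, we get

$$
\mathrm{Var}\,X\le(1+k)(x^2+y^2)\frac{w_{\mathcal S}^2}{B}\le(x+y)^2\frac{w_{\mathcal S}^2}{B},
$$

because $kx^2\le xy$ and $ky^2\le xy$. This is (7). ∎

## C Proof of Proposition 2

Take $A=1024$, two independent metrics, and $\xi\equiv0$. The control has variances $(1,1)$ and every treatment has variances $(32,1/32)$. Choose the means so that $a^*$ has $z$ values $(c_1\Delta,c_2\Delta)$ and all other treatments have $z$ values $(0,0)$. We will fix $c_1,c_2>0$ and $T$, and let $\Delta\to\infty$.

Put $q=32/33$ and $u=\sqrt{|\mathcal S|}\le32$. Dropping the subscripts $\mathcal S$ and $a$, we have $\rho_1^2=\lambda_2^2=q$ and $\rho_2^2=\lambda_1^2=q/32$, so

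$$
w=(u+1)\sqrt q,\qquad \kappa_1^2=\frac{u+1/32}{u+1},\qquad \kappa_2^2=\frac{u/32+1}{u+1}.
$$

The sampling fractions are $1/(u^2+u)$ for a treatment and $1/(u+1)$ for the control. In stage 1 each treatment gets $N=\lfloor T/10560\rfloor$ pulls, and no count is ever smaller. Choosing $j=2$ in (3) gives

$$
H_3^{-1/2}\ge\min_{\mathcal S,\,i}\frac{c_i\Delta}{w\kappa_i+w\kappa_2}. \tag{8}
$$

Next we bound the error probability from below. Consider the errors of the stage 1 sample means, divided by the denominator in (1). With a probability $\gamma>0$ that does not depend on $\Delta$, these errors lie in $[-1,1]$ for all arms other than $a^*$. Every sub-optimal score is then at least $-2$. If also the error of $a^*$ on metric $i$ is below $-c_i\Delta-3$, then $a^*$ has the lowest score and is eliminated. The two events are independent, so for either $i$,

$$
\mathbb P(\hat a\ne a^*)\ge\gamma\,\Phi\Big(-\frac{(c_i\Delta+3)\sqrt N}{\rho_i}\Big)=\exp\Big(-(1+o(1))\frac{Nc_i^2\Delta^2}{2\rho_i^2}\Big). \tag{9}
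$$

**Part (a).** Here each $\kappa$ in (8) is replaced by its square. We have $w\kappa_1^2\le33\sqrt q$ and $w\kappa_2^2\le2\sqrt q$, so $(c_1,c_2)=(35,4)$ gives $1/H_3\ge\Delta^2/q$. Take $T=10560\,n$ for any integer $n\ge1$, so that $N=n$ and stage 1 involves no rounding. The claimed bound is at most $120\exp(-1056\,n\Delta^2/(2q))$. By (9) with $i=2$, the error probability is at least $\exp(-(512+o(1))\,n\Delta^2/(2q))$, which is larger for large $\Delta$.

**Part (b).** We have $w\kappa_1\le33\sqrt q$ and $w\kappa_2\le\sqrt{66q}\le9\sqrt q$, so $c_1=c_2=42$ gives $1/H_3\ge\Delta^2/q$. Take $T=20000$, so that $N=1$. The claimed bound is at most $120\exp(-2000\,\Delta^2/(2q))$. By (9) with $i=1$, the error probability is at least $\exp(-(1764+o(1))\,\Delta^2/(2q))$, which is again larger for large $\Delta$. ∎
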